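# Distributed Adaptive Control for Single-Bus DC Power Distribution: An Exact Global Convergence Criterion and a Redesign for Constant Power Loads and Delayed, Switching Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a series-hybrid-electric aircraft, several sources must regulate the voltage of one DC bus and share its load through lines of unknown resistance and inductance. For a load of constant impedance and constant current, Syed et al. proved local convergence of a distributed adaptive controller, using known inductance bounds. We show that these bounds are unnecessary, and that this controller converges globally if and only if an explicit eigenvector condition holds. The condition holds for almost all gains. When it fails, the currents oscillate forever from an open set of initial states. We then design a controller that achieves exact regulation and sharing from every initial voltage in a prescribed interval, and keeps the voltage in that interval. It admits unknown constant power loads of any size and, on a bounded interval, any unknown static Lipschitz load. One source with an undelayed voltage measurement suffices. Communication may be directed, switching and subject to unknown bounded delays, provided that it is uniformly jointly rooted at the sources measuring the voltage. All results treat the sources as ideal, unsaturated voltage actuators.

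## I. INTRODUCTION

### A. Motivation

The electric motor of a series-hybrid aircraft draws its power from a DC bus fed by generators and batteries. The bus voltage has to stay in its operating range, and the sources should carry prescribed shares of the load. A large load step or the loss of a source can move the system far from equilibrium, where a local convergence result gives no information. In addition, a tightly controlled drive acts as a constant power load, which reduces damping, and messages between sources can be late or interrupted. We seek global guarantees under these conditions, without knowledge of the circuit parameters.

### B. Literature Review

Our starting point is the work of Syed, Machado, Würfel, Hanli and Schiffer [1], which builds on the averaging controllers of [2], [3]. They consider a constant impedance and current (ZI) load, a fixed undirected graph without delays, and a bus voltage known to every source. Their main result [1, Proposition 3] gives convergence from a sufficiently small neighborhood of an equilibrium. It requires each integrator gain $T_{\varphi,i}$ to exceed the width of a known interval containing the line inductance.

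Other controllers exist for the same circuit. Sadabadi [4] gives a distributed design for loads that also contain a constant power term (ZIP loads), with local stability under a restriction on the load. Peng et al. [5] enforce transient voltage bounds without accurate filter parameters. They obtain sharing without communication, by splitting an overall control effort in predefined percentages. The strongest large-signal statement known to us is that of Bahrami [6], which covers unknown ZIP loads, unknown circuit parameters and a prescribed voltage interval. That design uses the ZIP parametrization, and one of its units needs the instantaneous currents of all the others. It also estimates the converter supply voltages, which are not part of the model of [1]. In [1] and [4]–[6], every unit feeds back the bus voltage. For networks with several unactuated buses, [7] obtains power sharing and average voltage regulation under passivity conditions.

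We use several known ideas. The adaptation of line parameters comes from [1]. Monotone gain adaptation is classical [8], as is its use against unknown interconnections [9]. Barrier functions are used in [5], [6], [10]. Consensus over switching graphs with delays is studied in [11], [12]. That parameter estimates can converge to non-stabilizing values is also a known phenomenon [13].

### C. Contributions

- **Exact global behavior of the controller of [1].** In the setting of [1], for all positive gains and without inductance bounds, the voltage and the resistance estimates converge to the correct values from every initial state. Current sharing is global exactly when there is no *hidden mode*, as defined in (9). Otherwise it fails on an open set, and we find the largest sublevel set of the Lyapunov function of [1] on which it holds (Proposition 3). This strictly contains [1, Proposition 3].

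- **A global design under weaker assumptions.** A new controller achieves both objectives for all positive gains and every initial voltage in a prescribed interval, which the voltage never leaves (Proposition 5). Unlike [6], it needs no parametric load model and no unit with access to all currents. Unlike [1] and [4]–[6], it needs the bus voltage at only one source. Each source transmits one scalar over a directed, switching network with bounded delays. The required load growth and connectivity conditions are stated in Assumption 2.

To our knowledge, no earlier design has this combination of guarantees.

### D. Organization of the Paper

Sections II and III give the system, the assumptions and the objectives. Section IV analyzes the controller of [1], and Section V presents the new one. Section VI applies the results to the laboratory configuration of [1]. Section VII concludes, and the Appendix proves a consensus estimate.

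### E. Notation

The vector of ones is $\mathbf 1$, the identity matrix is $\mathbb I$, the Euclidean norm is $|\cdot|$, and $\|x\|_M^2=x^\top Mx$. The set of indices of the nonzero entries of $\xi$ is $\operatorname{supp}\xi$. Gain matrices are diagonal, and $T_{\varphi,i}$ is the $i$-th diagonal entry of $T_\varphi$. A *root* of a directed graph is a node from which every node can be reached. We drop the subscripts $\tau$ and dc of [1].

## II. SYSTEM SETUP

We consider one propulsion lane, as in [1]. It has $n\ge2$ distributed generation units (DGUs), each connected to a capacitive bus by its own resistive-inductive line. The inner converter loops are taken to be ideal, so the terminal voltage of a DGU is an unconstrained control input. The propulsion unit is a static load on the bus. Every DGU measures its own current and knows the voltage reference $V^*>0$.

## III. MODEL, OBJECTIVES AND SOLUTION APPROACH

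### A. Modeling the Distribution System

The line currents $I_i$ and the bus voltage $V$ obey

$$
L_i\dot I_i=-V-R_iI_i+u_i,\qquad C\dot V=\mathbf 1^\top I-f(V). \tag{1}
$$

The constants $L_i,R_i,C>0$ and the load characteristic $f$ are unknown. We write $v=V-V^*$, $L=\operatorname{diag}(L_i)$, $l=\operatorname{col}(L_i)$ and $r=\operatorname{col}(R_i)$.

Section IV uses the setting of [1], without its inductance bounds.

**Assumption 1.** The load is $f(V)=I_\ell+YV$ with $I_\ell,Y>0$. Every DGU knows $V$. The communication graph is fixed, undirected, connected and free of delays, with Laplacian $\mathcal L$.

In Section V, the designer chooses an open interval $\Omega\ni V^*$ and a function $b\in C^2(\Omega)$ such that

$$
b(V^*)=0,\qquad b'\ge1,\qquad \mathcal B(V):=\int_{V^*}^Vb(s)\,ds\to\infty\ \text{ at both ends of }\Omega. \tag{2}
$$

In particular, $|v|\le|b(V)|$ and $\mathcal B\ge0$.

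**Assumption 2.**

(i) The load $f$ is locally Lipschitz on $\Omega$, and $|f(V)-f(V^*)|\le c_f|b(V)|$ there for some constant $c_f$.

(ii) The DGUs in a nonempty set $\mathcal P$ measure $V$ without delay.

(iii) DGU $i$ receives data from DGU $j$ with weight $a_{ij}(t)\ge0$ and delay $\tau_{ij}(t)\in[0,\bar\tau]$. These functions are Borel measurable, and $\sum_ja_{ij}(t)\le\bar a$.

(iv) There are $\Delta,\delta>0$ such that, for every $t\ge0$, the graph with an arc $j\to i$ whenever $\int_t^{t+\Delta}a_{ij}(s)\,ds\ge\delta$ has a root in $\mathcal P$.

None of the constants $c_f,\bar\tau,\bar a,\Delta,\delta$ has to be known. The graph may be disconnected at every instant.

**Remark 1.** The following choices satisfy (2) and Assumption 2(i).

- Take $\Omega=\mathbb R$, $b=v$ and any globally Lipschitz load. Thus Assumption 1 is a special case of Assumption 2.
- Take $\Omega=(0,\infty)$, $b=v(1+V^*/V)$ and any ZIP load $f=I_\ell+YV+P/V$ with real coefficients. Here $f(V)-f(V^*)=v\,(Y-P/(VV^*))$, so $c_f=\max\{|Y|,|P|/(V^*)^2\}$ works.
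- Take a bounded $\Omega=(V_-,V_+)$, $b=v+v/[(V_+-V)(V-V_-)]$ and any load that is Lipschitz on $\Omega$.

### B. Objectives

Given weights $w_i>0$, set

$$
W=\operatorname{diag}(w_i),\qquad \nu=\sum_iw_i^{-1},\qquad \alpha=f(V^*)/\nu,\qquad \bar I=\alpha W^{-1}\mathbf 1 .
$$

**Objective 1 (Voltage regulation).** $V(t)\to V^*$.

**Objective 2 (Current sharing).** $I(t)\to\bar I$.

The vector $\bar I$ is the only one that supplies the load at $V^*$ and has all products $w_i\bar I_i$ equal.

### C. Solution Approach

For the controller of [1], we split the Lyapunov balance into one balance per DGU and one for a linear subsystem. This reveals circulating currents that do not affect the bus voltage.

The new controller uses first-order consensus, which has no undamped oscillations. We reduce its delayed dynamics to one integrator with a positive time-varying gain and a fading remainder. Adaptive gains then dominate both this remainder and the load.

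## IV. GLOBAL ANALYSIS OF THE EXISTING CONTROL LAW

Assumption 1 holds throughout this section, so $\bar I_i>0$ for all $i$.

### A. The Control Law

With $z=I-\varphi$, the controller of [1] is

$$
\begin{aligned}
T_\varphi\dot\varphi&=-v\mathbf 1-W\mathcal L\theta, \qquad T_\theta\dot\theta=\mathcal LWI,\\
T_r\dot{\hat r}&=-\operatorname{diag}(I)z, \qquad\quad\ T_\eta\dot\eta=-\operatorname{diag}(\dot\varphi)z,\\
u&=V^*\mathbf 1-Kz+\operatorname{diag}(I)\hat r+\operatorname{diag}(\dot\varphi)\eta-W\mathcal L\theta .
\end{aligned}\tag{3}
$$

The matrices $K,T_\varphi,T_\theta,T_r,T_\eta$ are arbitrary positive diagonal gains.

### B. Closed-loop Dynamics

The number $\beta=\mathbf 1^\top T_\theta\theta/(\mathbf 1^\top T_\theta\mathbf 1)$ is conserved. Define

$$
p=\varphi-\bar I,\qquad \tilde\theta=\theta-\beta\mathbf 1,\qquad \rho=\hat r-r,\qquad \mu_i=\eta_i-L_i+T_{\varphi,i}.
$$

The vector $X=(v,p,\tilde\theta)$ lies in the linear space $\mathcal X$ defined by $\mathbf 1^\top T_\theta\tilde\theta=0$. Put

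$$
H=\tfrac12\big(Cv^2+\|p\|_{T_\varphi}^2+\|\tilde\theta\|_{T_\theta}^2\big),\qquad
E_i=\tfrac12\big(L_iz_i^2+T_{r,i}\rho_i^2+T_{\eta,i}\mu_i^2\big).
$$

**Proposition 1.** *Under Assumption 1, the closed loop (1), (3) consists of*

$$
L_i\dot z_i=-K_iz_i+I_i\rho_i+\mu_i\dot p_i,\qquad T_{r,i}\dot\rho_i=-I_iz_i,\qquad T_{\eta,i}\dot\mu_i=-\dot p_iz_i, \tag{4}
$$

*where $I=\bar I+p+z$, and of the linear system $\dot X=AX+Bz$ given by*

$$
C\dot v=\mathbf 1^\top(p+z)-Yv,\qquad T_\varphi\dot p=-v\mathbf 1-W\mathcal L\tilde\theta,\qquad T_\theta\dot{\tilde\theta}=\mathcal LW(p+z). \tag{5}
$$

*Along its solutions,*

$$
\dot E_i=-K_iz_i^2, \tag{6}
$$

$$
\dot H=-Yv^2-z^\top T_\varphi\dot p=-Yv^2+\sum_iT_{\varphi,i}T_{\eta,i}\dot\mu_i. \tag{7}
$$

*Proof.* Substituting $u$ into (1) gives

$$
L\dot z=-Kz+\operatorname{diag}(I)\rho+\operatorname{diag}(\dot p)(\eta-l)-v\mathbf 1-W\mathcal L\theta .
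$$

The last two terms add up to $T_\varphi\dot p$, which yields (4). Equation (5) follows from $\mathcal LW\bar I=0$ and $\mathbf 1^\top\bar I=f(V^*)$. All cross terms in $\dot E_i$ cancel, giving (6). Finally, (5) gives $\dot H=-Yv^2+z^\top(v\mathbf 1+W\mathcal L\tilde\theta)$, which is (7). ∎

The Lyapunov function of [1], centered at the conserved value of $\beta$, is

$$
S=H+\tfrac12\big(\|z\|_L^2+\|\rho\|_{T_r}^2+\|\eta-l\|_{T_\eta}^2\big),\qquad \dot S=-\|z\|_K^2-Yv^2. \tag{8}
$$

The expression for $\dot S$ follows from (6) and (7).

### C. Equilibria and Hidden Modes

Let $\mathcal E_{\rm eq}$ be the set of states with $X=0$ and $z=\rho=0$. These are the equilibria found in [1], and they meet both objectives.

Put $M=W\mathcal LT_\theta^{-1}\mathcal LW$. We call $\xi\in\mathbb R^n\setminus\{0\}$ a *hidden mode* if, for some $\omega>0$,

$$
M\xi=\omega^2T_\varphi\xi,\qquad \mathbf 1^\top\xi=0. \tag{9}
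$$

Give $\mathcal X$ the inner product whose squared norm is $2H$. Let $\mathcal U$ be the largest $A$-invariant subspace on which $v=0$.

**Proposition 2.** *Under Assumption 1, the following hold.*

*(i) The subspace $\mathcal U^\perp$ is $A$-invariant, and $A$ is Hurwitz on it.*

*(ii) Along any nonzero solution of $\dot X=AX$ in $\mathcal U$, the component $p$ is a nonzero finite sum $\sum_{\omega>0}(\xi_\omega\cos\omega t+\xi'_\omega\sin\omega t)$ whose nonzero coefficients are hidden modes. Conversely, each hidden mode gives the following solutions in $\mathcal U$, for $a\in\mathbb R$:*

$$
v=0,\qquad p=a\,\xi\cos\omega t,\qquad \tilde\theta=\frac a\omega\,T_\theta^{-1}\mathcal LW\xi\sin\omega t. \tag{10}
$$

*(iii) For fixed $W,\mathcal L,T_\theta$, the gains $T_\varphi$ that admit a hidden mode form a Lebesgue null set. This set contains every positive multiple of $W$.*

*Proof.* (i) By (7) with $z=0$, we have $A=J-(Y/C)\Pi$, where $J$ is skew-adjoint and $\Pi$ is the orthogonal projection onto the $v$-axis. Since $A=J$ on $\mathcal U$, both $\mathcal U$ and $\mathcal U^\perp$ are $J$-invariant. The $v$-axis lies in $\mathcal U^\perp$, so $\mathcal U^\perp$ is $A$-invariant. On it $\dot H=-Yv^2$, and only the zero solution has $v\equiv0$. LaSalle's principle [14] gives the claim.

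(ii) A solution in $\mathcal U$ is bounded and satisfies $T_\varphi\ddot p=-Mp$ and $\mathbf 1^\top p=0$. The matrix $T_\varphi^{-1}M$ is diagonalizable with nonnegative eigenvalues, and its kernel is spanned by $W^{-1}\mathbf 1$. Hence $p$ is a constant multiple of $W^{-1}\mathbf 1$ plus sinusoids whose coefficients solve the first equation in (9).

By linear independence of these time functions, $\mathbf 1^\top$ annihilates every coefficient. The constant term therefore vanishes, because $\nu>0$. If $p\equiv0$, then $\mathcal L\tilde\theta=0$ and so $X=0$. The converse follows by substitution in (5).

(iii) Fix a support $\Sigma$, which must have at least two elements, and normalize one entry of $\xi$ in $\Sigma$ to $1$. The pairs $(\xi,\omega)$ with this support and $\mathbf 1^\top\xi=0$ form a manifold of dimension $|\Sigma|-1$. By (9),

$$
T_{\varphi,i}=\frac{(M\xi)_i}{\omega^2\xi_i},\qquad i\in\Sigma .
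$$

These $|\Sigma|$ gains thus lie in a smooth image of that manifold, which is null in $\mathbb R^{|\Sigma|}$. There are finitely many supports, so the first claim follows.

Since $\mathbf 1^\top W^{-1}M=0$, every eigenvector of $T_\varphi^{-1}M$ with positive eigenvalue satisfies $\mathbf 1^\top W^{-1}T_\varphi\xi=0$. If $T_\varphi$ is a multiple of $W$, all these eigenvectors are hidden modes. ∎

### D. Convergence Analysis

Define

$$
S^*=\min_{\xi\text{ hidden mode}}\ \frac12\sum_{i\in\operatorname{supp}\xi}T_{\eta,i}T_{\varphi,i}^2, \tag{11}
$$

with $S^*=\infty$ if there is no hidden mode. This number does not depend on the circuit parameters.

**Proposition 3.** *Consider (1), (3) under Assumption 1, with arbitrary positive gains.*

*(i) Every solution is bounded, $V\to V^*$, $\hat r\to r$, and $\eta$ converges.*

*(ii) Every solution with $S(0)\le S^*$ converges to a point of $\mathcal E_{\rm eq}$. It does so exponentially if $S(0)<\frac12\min_iT_{\eta,i}T_{\varphi,i}^2$.*

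*(iii) Suppose a hidden mode exists. Then every level of $S$ above $S^*$ contains a periodic solution with nonconstant currents. Moreover, $I(t)$ has no limit for a nonempty open set of initial states.*

*In particular, both objectives hold from every initial state if and only if there is no hidden mode. This is the case for almost every $T_\varphi$.*

*Proof.* (i) By (8) and LaSalle's principle, solutions are bounded and $z,v\to0$. Consider a solution inside the positive limit set. It has $z\equiv0$ and $v\equiv0$, so $X\in\mathcal U$ and $\rho,\mu$ are constant. By (4),

$$
(\bar I_i+p_i)\rho_i+\mu_i\dot p_i\equiv0 .
$$

By Proposition 2(ii), $p$ and $\dot p$ have zero time average. Averaging gives $\bar I_i\rho_i=0$, and hence

$$
\rho=0,\qquad \mu_i\dot p_i\equiv0 \tag{12}
$$

on the limit set. Thus $\rho\to0$ along the original solution. By (6), each $E_i$ converges, so $\mu_i^2$ converges. Since $\mu_i$ is continuous, it converges too.

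(ii) Suppose $X\not\to0$. Then the limit set contains a solution with $H>0$. By Proposition 2(ii) and (12), on this solution $\mu$ vanishes on the support of some hidden mode. There $\eta_i-L_i=-T_{\varphi,i}$, so $S\ge H+S^*>S^*$. As $S$ is nonincreasing, the original solution has $S(0)>S^*$. Together with (i), this proves the first claim.

Under the smaller bound on $S(0)$, each limit $\mu_i^\infty$ is positive. Regard $I(t)$ and $\mu(t)$ as coefficients in (4), and express $\dot p$ through (5). Then $\zeta=(X,z,\rho)$ solves a linear equation $\dot\zeta=\tilde A(t)\zeta$ with $\tilde A(t)\to\tilde A_\infty$. Along $\dot\zeta=\tilde A_\infty\zeta$,

$$
\frac d{dt}\Big[H+\sum_i\frac{T_{\varphi,i}}{2\mu_i^\infty}\big(L_iz_i^2+T_{r,i}\rho_i^2\big)\Big]=-Yv^2-\sum_i\frac{T_{\varphi,i}K_i}{\mu_i^\infty}z_i^2 .
$$

If the right side vanishes identically, then $X\in\mathcal U$, $\rho$ is constant, and $\bar I_i\rho_i+\mu_i^\infty\dot p_i=0$. Averaging gives $\rho=0$, so $\dot p=0$ and $X=0$. Hence $\tilde A_\infty$ is Hurwitz. A strict quadratic Lyapunov function for $\tilde A_\infty$ also serves for $\tilde A(t)$ at large $t$. Therefore $\zeta$, and with it $\dot\mu$, decays exponentially.

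(iii) Let $\xi$ attain the minimum in (11). Take $X$ from (10) and $z=\rho=0$. Set $\mu_i=0$ on $\operatorname{supp}\xi$ and $\mu_i=T_{\varphi,i}$ elsewhere. This is a periodic solution of (4), (5) with $S=S^*+\frac12a^2\|\xi\|_{T_\varphi}^2$.

For the second claim, let $X^\perp$ be the component of $X$ in $\mathcal U^\perp$. Consider the initial states with

$$
H>1,\qquad |X^\perp|<\varepsilon,\qquad \sum_iE_i<\varepsilon^2 .
$$

They form an open set, which is nonempty because $\mathcal U\ne\{0\}$. By (6), both $\|z\|_{L^2(0,\infty)}$ and $\sup_t|\mu(t)|$ are $O(\varepsilon)$, uniformly over this set.

By Proposition 2(i), $X^\perp$ is the state of a Hurwitz linear system with input $z$. Since $v$ is a linear function of $X^\perp$, also $\|v\|_{L^2(0,\infty)}=O(\varepsilon)$. Integrating (7) gives

$$
H(t)=H(0)-Y\int_0^tv^2\,ds+\sum_iT_{\varphi,i}T_{\eta,i}\big(\mu_i(t)-\mu_i(0)\big)\ge\tfrac12
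$$

for all $t\ge0$, once $\varepsilon$ is small. So the limit set contains a solution with $X\neq0$. On it, $I=\bar I+p$ is nonconstant by Proposition 2(ii). Hence the original currents have no limit.

The final assertion follows from (ii), (iii) and Proposition 2(iii). ∎

**Remark 2.** Since $S^*>0$, part (ii) recovers [1, Proposition 3] without its gain condition. Part (iii) shows that a hidden mode rules out even almost-global convergence.

## V. A GLOBAL DISTRIBUTED CONTROL LAW FOR CURRENT SHARING AND VOLTAGE REGULATION

We now replace Assumption 1 by Assumption 2. Quantities are in per unit.

### A. Proposed Distributed Control Law

DGU $i$ has the states $y_i,k_i,\kappa_i,\hat r_i,\eta_i$. Set $b_i=b(V)$ and $q_i=k_ib'(V)$ for $i\in\mathcal P$, and $b_i=q_i=0$ otherwise. The outer loop is

$$
\dot y_i=-\gamma_ib_i+\sum_ja_{ij}(t)\big[y_j(t-\tau_{ij}(t))-y_i(t)\big],\qquad T_{k,i}\dot k_i=b_i^2. \tag{13}
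$$

It produces the current reference $y_i/w_i-k_ib_i$. With

$$
z_i=I_i-y_i/w_i+k_ib_i,\qquad \psi_i=\dot y_i/w_i-\dot k_ib_i,
$$

the inner loop is

$$
\begin{aligned}
&T_{r,i}\dot{\hat r}_i=-I_iz_i,\qquad T_{\eta,i}\dot\eta_i=-\psi_iz_i,\qquad T_{\kappa,i}\dot\kappa_i=(1+q_i^2)z_i^2,\\
&u_i=V^*+\hat r_iI_i+\eta_i\psi_i-\kappa_i(1+q_i^2)z_i .
\end{aligned}\tag{14}
$$

The constants $\gamma_i,T_{k,i},T_{r,i},T_{\eta,i},T_{\kappa,i}$ are positive and otherwise arbitrary. The signal $\psi_i$ is computed from (13), so no measurement is differentiated. Only $y_i$ is transmitted, and no time stamps are needed. The DGUs outside $\mathcal P$ never use $V$.

An initial condition is *admissible* if $V(0)\in\Omega$, $k_i(0)>0$ for $i\in\mathcal P$, and $y$ has a continuous history on $[-\bar\tau,0]$. All other initial values are free. Solutions are understood in the sense of Carathéodory, and differential relations hold almost everywhere.

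### B. Closed-loop Dynamics

Let $\chi=C\dot V=\mathbf 1^\top I-f(V)$ be the capacitor current, and again let $\rho=\hat r-r$. From (1), (13) and (14),

$$
L_i\dot z_i=-\kappa_i(1+q_i^2)z_i+I_i\rho_i+(\eta_i-L_i)\psi_i-v+\frac{L_i}Cq_i\chi. \tag{15}
$$

The following description of the consensus layer is proved in the Appendix.

**Proposition 4.** *Let Assumption 2(iii), (iv) hold, and fix a continuous history of $y$. There are constants $\lambda,c_0,\pi_-,\pi_+>0$ and $y_\infty\in\mathbb R$, and a measurable $\pi:[0,\infty)\to[\pi_-,\pi_+]$, with the following property. If $b(V)$ in the first equation of (13) is replaced by any continuous function $g$ on $[0,t_{\max})$, then*

$$
y(t)=\Big(y_\infty-\int_0^t\pi(s)g(s)\,ds\Big)\mathbf 1+d(t),\qquad |d(t)|\le c_0h(t),
$$

*where $\dot h=-\lambda h+|g|$ and $h(0)=1$.*

### C. Closed-loop Convergence Analysis

**Proposition 5 (Main result).** *Consider (1), (13), (14), with $b$ satisfying (2), under Assumption 2. For all positive gains and every admissible initial condition, the following hold.*

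*(i) The solution exists for all $t\ge0$. All states and inputs are bounded, and $V(t)$ stays in a compact subset of $\Omega$.*

*(ii) Objectives 1 and 2 are achieved, and all $k_i$ and $\kappa_i$ have finite limits.*

*(iii) If $f(V^*)\ne0$, then $\hat r\to r$.*

*Proof.* The right side of the closed loop is measurable in time and locally Lipschitz in the state history, uniformly in time. So there is a unique maximal solution on some interval $[0,t_{\max})$. If it stays in a compact subset of the region $V\in\Omega$, then $t_{\max}=\infty$ [15, Ch. 2].

Write $b=b(V(t))$ and put

$$
k=\sum_{i\in\mathcal P}k_i,\qquad \Gamma=\sum_{i\in\mathcal P}T_{k,i}^{-1}.
$$

Then $\dot k=\Gamma b^2$ and $k\ge k(0)>0$. Proposition 4 with $g=b$ gives a scalar function $m$ such that

$$
y=(\alpha+m)\mathbf 1+d,\qquad \dot m=-\pi b,\qquad |d|\le c_0h. \tag{16}
$$

The constants $c_1,c_2,\kappa^*$ below depend neither on $t$ nor on $k$.

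*Step 1: the bus.* Sum the identities $I_i=z_i+y_i/w_i-k_ib_i$ and use $\nu\alpha=f(V^*)$. This gives

$$
\nu(m-Cv)=\chi+kb-D, \tag{17}
$$

where

$$
D=\mathbf 1^\top z+\mathbf 1^\top W^{-1}d-\big(f(V)-f(V^*)\big)+\nu Cv .
$$

By (16), Assumption 2(i) and $|v|\le|b|$, the quantity $D^2$ is at most a constant times $|z|^2+h^2+b^2$. Define

$$
U=Ck\,\mathcal B(V)+\frac\nu2(m-Cv)^2 .
$$

Using (16) and (17),

$$
\begin{aligned}
\dot U&=C\dot k\mathcal B+kb\chi-(\chi+kb-D)(\chi+\pi b)\\
&=C\dot k\mathcal B-\chi^2-\pi kb^2-\pi b\chi+D\chi+\pi Db .
\end{aligned}
$$

The terms $kb\chi$ have cancelled, so no cross term contains $k$. Now use

$$
|\pi b\chi|\le\tfrac14\chi^2+\pi_+^2b^2,\qquad |D\chi|\le\tfrac14\chi^2+D^2,\qquad |\pi Db|\le D^2+\pi_+^2b^2 .
$$

For some $c_1>0$ we obtain

$$
\dot U\le C\dot k\mathcal B-\tfrac12\chi^2-\pi_-kb^2+c_1\big(|z|^2+h^2+b^2\big). \tag{18}
$$

*Step 2: the lines.* Let $\kappa^*=\max\{c_1+2,\ n\max_iL_i^2/C^2\}$, a number used only in the analysis. Define

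$$
F_i=\tfrac12\big[L_iz_i^2+T_{r,i}\rho_i^2+T_{\eta,i}(\eta_i-L_i)^2+T_{\kappa,i}(\kappa_i-\kappa^*)^2\big].
$$

Equations (14) and (15) give

$$
\dot F_i=-\kappa^*(1+q_i^2)z_i^2-z_iv+\frac{L_i}Cq_iz_i\chi. \tag{19}
$$

We have $|z_iv|\le z_i^2+b^2$ and

$$
\frac{L_i}C|q_iz_i\chi|\le\frac{nL_i^2}{C^2}q_i^2z_i^2+\frac{\chi^2}{4n}.
$$

Summing over $i$ yields

$$
\sum_i\dot F_i\le-(c_1+1)|z|^2+nb^2+\tfrac14\chi^2. \tag{20}
$$

*Step 3: the communication remainder.* The equation for $h$ gives

$$
\frac d{dt}\frac{h^2}\lambda=-2h^2+\frac{2h|b|}\lambda\le-h^2+\frac{b^2}{\lambda^2}. \tag{21}
$$

*Step 4: boundedness.* Set

$$
Q=U+\sum_iF_i+\frac{c_1+1}\lambda h^2,\qquad c_2=c_1+n+\frac{c_1+1}{\lambda^2}.
$$

All terms of $Q$ are nonnegative and $\dot k\ge0$, so $C\dot k\mathcal B\le(\dot k/k)Q$. Combining (18), (20) and (21),

$$
\dot Q\le\frac{\dot k}kQ-\tfrac14\chi^2-|z|^2-h^2-(\pi_-k-c_2)b^2 .
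$$

Divide by $k$ and substitute $b^2=\dot k/\Gamma$:

$$
\frac d{dt}\left[\frac Qk+\frac{\pi_-k-c_2\ln k}\Gamma\right]\le-\frac1k\Big(\tfrac14\chi^2+|z|^2+h^2\Big). \tag{22}
$$

The function $\pi_-k-c_2\ln k$ is bounded below on $k>0$ and tends to infinity with $k$. Hence (22) bounds $k$, and then $Q$, on $[0,t_{\max})$.

Since $Ck(0)\mathcal B(V)\le Q$, condition (2) confines $V$ to a compact subset of $\Omega$. The bound on $Q$ then bounds $m,h,z,\hat r,\eta$ and $\kappa$. For $i\in\mathcal P$ we have $0<k_i\le k$, and the other $k_i$ are constant. By (16), $y$ is bounded, and therefore so are $I$, $\psi$ and $u$. Thus $t_{\max}=\infty$ and (i) holds.

*Step 5: convergence.* Since $k$ is bounded, $b\in L^2(0,\infty)$. Integrating (22) shows that $\chi,z,h\in L^2(0,\infty)$. By (i), these four signals are Lipschitz in time, so Barbalat's lemma [14] shows that they tend to zero.

It follows that $v$, $d$ and $D$ tend to zero, and (17) gives $m\to0$. Thus $y\to\alpha\mathbf 1$ and $I_i\to\alpha/w_i$. The gains $k_i,\kappa_i$ are nondecreasing and bounded, so they converge. This proves (ii).

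Finally, $\psi\to0$ by (13). Integrating (15) over $[t,t+1]$ therefore gives $\int_t^{t+1}I_i\rho_i\,ds\to0$. Since $\rho_i$ is bounded, $\dot\rho_i\to0$ and $I_i\to\bar I_i$, we get $\bar I_i\rho_i(t)\to0$. This proves (iii). ∎

**Remark 3.** For constant weights $a_{ij}$, Assumption 2(iv) is also necessary for this controller to meet both objectives from all admissible initial conditions.

If the graph has no root, its Laplacian has a nonuniform kernel vector $y$. After adding a multiple of $\mathbf 1$, we may assume $\sum_iy_i/w_i=f(V^*)$. With $V=V^*$ and $z=\rho=0$, this is an equilibrium without current sharing.

If there are roots but none lies in $\mathcal P$, give all roots the same constant history $y_i=c\ne\alpha$. They keep this value, since no arc enters the set of roots. If both objectives held, then at a root $z_i$ would tend to a nonzero constant while $v\to0$. Identity (19), which is valid for any $\kappa^*>0$ and has $q_i=0$ here, would then force $F_i\to-\infty$. This is impossible.

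**Remark 4.** Proposition 5 can be applied afresh after a load step, or after a DGU is connected or disconnected. Suppose there are finitely many such events, each configuration satisfies Assumption 2, and new units start with admissible controller states. Then $V$ stays in $\Omega$ throughout, and both objectives hold for the final configuration.

## VI. APPLICATION TO A LABORATORY CONFIGURATION

The experiments in [1] use three DGUs on a path, with $W=T_\varphi=T_\theta=\mathbb I$ and $T_\eta=10^6\,\mathbb I$. We examine the corresponding model under Assumption 1, with unit edge weights.

Here $M=\mathcal L^2$. The hidden modes are the nonzero multiples of $(1,0,-1)^\top$, with $\omega=1$, and of $(1,-2,1)^\top$, with $\omega=3$. For $\xi=(1,0,-1)^\top$ and any amplitude $a$, an exact closed-loop solution is

$$
V=V^*,\quad I=\varphi=\bar I+a\xi\cos t,\quad \theta=a\xi\sin t,\quad \hat r=r,\quad \eta=(L_1-1,\ L_2,\ L_3-1)^\top .
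$$

A current circulates between the first and third DGUs while the bus voltage stays at its reference. By Proposition 3, sharing fails on an open set of initial states, but it holds whenever $S(0)\le S^*=10^6$. This large threshold is consistent with the convergence observed in [1].

Changing $T_{\varphi,3}$ to any other positive value makes convergence global. Indeed, a hidden mode would satisfy both $\mathbf 1^\top\xi=0$ and $\mathbf 1^\top T_\varphi\xi=0$, so it would be a multiple of $(1,-1,0)^\top$. But $M(1,-1,0)^\top=(5,-9,4)^\top$ has a nonzero third entry, which contradicts (9).

For the same circuit, the controller (13), (14) needs the voltage only at DGU 1. The one-way links $1\to2$ and $2\to3$ suffice, even if they alternate periodically and have unknown bounded delays. With the second or third choice in Remark 1 (taking $V_->0$), the load may be a pure constant power load of any size.

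## VII. CONCLUSIONS

For ZI loads and fixed, undirected, delay-free communication, the controller of [1] converges globally exactly when it has no hidden mode, and it needs no inductance bounds. Under Assumption 2, the new controller achieves regulation and sharing from every admissible initial condition and keeps the voltage in the chosen interval.

The guarantees concern the ideal model (1), and the new controller has not been tested experimentally. Proposition 5 gives boundedness and convergence, but no rate and no Lyapunov stability of individual equilibria. The control effort can be large near the ends of $\Omega$, and the nondecreasing gains can drift under persistent noise. Input saturation, converter dynamics and delays in the voltage measurement remain to be treated.

## APPENDIX

We prove Proposition 4. The contraction step is of the type used in [11], [12]. We include it because we also need the lower bound on $\pi$.

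*Unforced solutions.* Let $g=0$, and allow any bounded Borel history at a starting time $t_0\ge0$. Constant multiples of $\mathbf 1$ are solutions. Nonnegative histories give nonnegative solutions, because $e^{\bar at}y$ solves a linear equation with nonnegative coefficients, whose Picard iterates are nonnegative.

Let $\underline y(t)$ and $\overline y(t)$ be the infimum and supremum of all components over $[t-\bar\tau,t]$. By the two facts above, $\underline y$ is nondecreasing and $\overline y$ is nonincreasing.

We may assume $\delta\le1$. Put

$$
\Theta=n^2(\bar\tau+\Delta),\qquad c_a=e^{-\bar a\Theta},\qquad \epsilon=c_a(c_a\delta)^{n-1}\in(0,1).
$$

Split $[t_0,t_0+\Theta]$ into $n^2$ blocks of equal length. Attach to each block the graph that Assumption 2(iv) assigns to its last $\Delta$ time units. Some $j_0\in\mathcal P$ is a root for at least $n$ blocks.

For a nonnegative solution, any $i,j$ and any $t\in[t_0,t_0+\Theta]$,

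$$
y_i(t)\ge c_a\Big[y_i(t_0)+\int_{t_0}^ta_{ij}(s)\,y_j(s-\tau_{ij}(s))\,ds\Big].
$$

In particular, $y_{j_0}\ge c_ay_{j_0}(t_0)$ on the whole interval. Suppose that $y_j\ge\ell$ from the start of a block until $t_0+\Theta$, and that $j\to i$ is an arc of that block. Then $y_i\ge c_a\delta\ell$ from the end of the block until $t_0+\Theta$.

In a block rooted at $j_0$, an arc leaves every proper set of nodes that contains $j_0$. Each such block therefore extends the lower bound to at least one more node, at the cost of a factor $c_a\delta$. After $n-1$ of these blocks every node is covered, and at least one block remains. Hence

$$
\underline y(t_0+\Theta)\ge\epsilon\,y_{j_0}(t_0). \tag{23}
$$

For a general solution, apply (23) to $y-\underline y(t_0)\mathbf 1$ and to $\overline y(t_0)\mathbf 1-y$, and add the results:

$$
(\overline y-\underline y)(t_0+\Theta)\le(1-\epsilon)\,(\overline y-\underline y)(t_0).
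$$

So all components tend to a common limit. With $\lambda=-\ln(1-\epsilon)/\Theta$, each differs from this limit by at most

$$
(1-\epsilon)^{-1}e^{-\lambda(t-t_0)}\,(\overline y-\underline y)(t_0). \tag{24}
$$

*Forced solutions.* Let $\gamma^{\mathcal P}$ have entries $\gamma_i$ on $\mathcal P$ and zero elsewhere. Let $G(\cdot,s)$ be the unforced solution that starts at time $s$, with $G(s,s)=\gamma^{\mathcal P}$ and $G(t,s)=0$ for $t<s$. Picard iteration shows that $G$ is jointly measurable. Its limit $\pi(s)\mathbf 1$ as $t\to\infty$ is therefore measurable in $s$. By (23) and the monotonicity of $\underline y$ and $\overline y$,

$$
\pi_-:=\epsilon\min_{i\in\mathcal P}\gamma_i\ \le\ \pi(s)\ \le\ \max_{i\in\mathcal P}\gamma_i=:\pi_+ .
$$

Let $y^0$ be the unforced solution with the given history, and let $y_\infty\mathbf 1$ be its limit. The forced solution is

$$
y(t)=y^0(t)-\int_0^tG(t,s)g(s)\,ds,
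$$

as one checks by substitution in the integral form of (13) and Fubini's theorem. By (24), there is a constant $c_0$ such that

$$
|y^0(t)-y_\infty\mathbf 1|\le c_0e^{-\lambda t},\qquad |G(t,s)-\pi(s)\mathbf 1|\le c_0e^{-\lambda(t-s)}
$$

for all $t\ge s\ge0$. Consequently,

$$
|d(t)|\le c_0\Big(e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}|g(s)|\,ds\Big)=c_0h(t). \qquad\blacksquare
$$
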